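# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A NONLINEAR ABS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f:R^n\to R^n$ be continuously differentiable, with Jacobian matrix $A(x)$. We are concerned with solving

$$f(x)=0$$

by descent on the merit function

$$F(x)=\tfrac12\|f(x)\|^2,\qquad \nabla F(x)=A(x)^Tf(x).$$

Vector norms are Euclidean and matrix norms are spectral. Given a starting point $x_1$ and numbers $\overline F\ge\|f(x_1)\|$ and $\Delta>0$, put

$$\mathcal L=\{x:\|f(x)\|\le\overline F\},\qquad \mathcal D=\{x:\|x-y\|\le\Delta\text{ for some }y\in\mathcal L\}.$$

The assumptions are those of Lukšan and Spedicato [7]. They are needed here for a single value of $\Delta$ only.

**A1:** $\|A(x)\|\le\overline A$ for all $x\in\mathcal D$.

**A2:** $\|A(y)-A(x)\|\le\overline L\|y-x\|$ for all $x,y\in\mathcal D$.

**A3:** $A(x)$ is invertible and $\|A(x)^{-1}\|\le1/\underline A$ for all $x\in\mathcal L$.

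In [5], scaled nonlinear ABS algorithms were shown to converge locally. In [7], one of them was combined with the line search of Armijo [1], and the main theorem states that $f(x_i)\to0$ under A1 - A3. The argument there estimates the Lipschitz constant of $\nabla F$, bounds the stepsize from below, derives a contraction factor and sums a geometric series.

This note proves the same theorem without any of these estimates. We start from the classical proof that limit points of the Armijo gradient method are stationary [2, Proposition 1.2.1]. That result does not apply directly, because $\mathcal L$ may be unbounded (take $f(x)=\sin x$ and $\overline F=1/2$). However, the first direction and the initial stepsize of a cycle depend on $x_i$ only through the pair $(f(x_i),A(x_i))$, and these pairs are bounded. We therefore take a limit of the pairs instead of the points. The observation that only the first step of each cycle matters is taken from [7].

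## 2 A proof of global convergence

We state Algorithm 2 of [7] with parameters $0<\beta<1$ and $0<\gamma<1$, and with the bound on the initial stepsize written as $\kappa(p_k)$. In [7], $\kappa(p)=\Delta\|p\|$. We allow any positive continuous function $\kappa$ on $R^n\setminus\{0\}$.

**Algorithm 1**

The cycle leading from $x_i$ to $x_{i+1}$ starts with $y_1=x_i$ and $H_1=I$. For $k=1,\dots,n$ it performs the following minor iteration, where $f_k=f(y_k)$ and $A_k=A(y_k)$.

1. Choose $z_k$ with $z_k^TH_kA_k^Tf_k\ne0$, taking $z_1=A_1^Tf_1$. If this is impossible, end the cycle with $x_{i+1}=y_k$. Otherwise put $p_k=H_k^Tz_k$ and $v_k=A_kp_k$.

2. Put
$$\alpha_k=\operatorname{sign}(v_k^Tf_k)\min\left(\frac{|v_k^Tf_k|}{\|v_k\|^2},\ \kappa(p_k)\right)$$
and let $l_k\ge0$ be the least integer such that
$$F(y_k)-F(y_k-\beta^{l_k}\alpha_kp_k)\ge\gamma\beta^{l_k}\alpha_kv_k^Tf_k.\tag{1}$$

3. Put $y_{k+1}=y_k-\beta^{l_k}\alpha_kp_k$. If $k=n$, end the cycle with $x_{i+1}=y_{n+1}$. Otherwise put $H_{k+1}=H_k-H_kA_k^Tv_kz_k^TH_k/\|v_k\|^2$.

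**Lemma 1.** *Under A3, Algorithm 1 is well-defined, no minor iteration increases $F$, and every cycle with $f(x_i)\ne0$ carries out its first minor iteration.*

**Proof.** If $z_k$ has been chosen, then $v_k^Tf_k=z_k^TH_kA_k^Tf_k\neq0$. Hence $v_k\ne0$, $p_k\ne0$ and $\alpha_kv_k^Tf_k>0$. The last number is the derivative of $F(y_k)-F(y_k-t\alpha_kp_k)$ at $t=0$. Since $\gamma<1$, condition (1) holds for all large exponents, and it forces $F$ to decrease. Thus $x_i\in\mathcal L$, and A3 gives $z_1^TH_1A_1^Tf_1=\|A_1^Tf_1\|^2>0$ when $f(x_i)\ne0$. □

**Theorem 1.** *Under A1 - A3, every sequence generated by Algorithm 1 satisfies $f(x_i)\to0$.*

**Proof.** We may assume that $f(x_i)\neq0$ for all $i$, since otherwise the sequence stays at a root. Cycle $i$ opens with a step to $x_i-s_ig_i$, where $s_i$ is found by backtracking from $a_i$ and

$$g_i=A(x_i)^Tf(x_i),\qquad a_i=\min\left(\frac{\|g_i\|^2}{\|A(x_i)g_i\|^2},\ \kappa(g_i)\right).$$

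By (1) and Lemma 1,

$$\gamma s_i\|g_i\|^2\le F(x_i)-F(x_{i+1}),\tag{2}$$

and the right side tends to zero because $F(x_i)$ is decreasing and nonnegative. If $s_i<a_i$, the trial stepsize $s_i/\beta$ violated (1), so the mean value theorem gives a point $\xi_i$ with

$$f(\xi_i)^TA(\xi_i)g_i<\gamma\|g_i\|^2,\qquad\|\xi_i-x_i\|\le s_i\|g_i\|/\beta.\tag{3}$$

By A1 and $x_i\in\mathcal L$, we can pass to a subsequence on which

$$f(x_i)\to u,\qquad A(x_i)\to B.$$

The matrix $B$ is invertible by A3. Suppose that $u\ne0$. Then $g_i\to g=B^Tu\ne0$, so $a_i$ has a positive limit, while $s_i\to0$ by (2). Hence (3) applies for large $i$, and $\xi_i-x_i\to0$. The segment from $x_i$ to $\xi_i$ eventually lies in $\mathcal D$, so $f(\xi_i)\to u$ by A1 and $A(\xi_i)\to B$ by A2. In the limit, (3) becomes

$$\|g\|^2=u^TBg\le\gamma\|g\|^2,$$

which is impossible. Thus $u=0$. Since $\|f(x_i)\|$ is monotone, the whole sequence $f(x_i)$ tends to zero. □

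This completes the proof of the main theorem of [7]. The rest of this section concerns the rate of convergence and is not needed for Theorem 1.

Lemma 2 of [7] asserts that $\|f(x_{i+1})\|\le c\|f(x_i)\|$ for a fixed $c<1$. With the printed bound $\kappa(p)=\Delta\|p\|$ this is false. Take $n=1$, $f(x)=x$ and $0<x_1<1/\Delta$. Then A1 - A3 hold and

$$(1-\Delta x_i)x_i\le x_{i+1}<x_i,$$

so $x_i$ stays positive and $x_{i+1}/x_i\to1$ by Theorem 1. The proof in [7] sets aside the case $l_1=0$, in which the initial stepsize itself has to be bounded from below.

Presumably $\kappa(p)=\Delta/\|p\|$ was intended, since this limits the length of a step to $\Delta$. Theorem 1 covers both choices. For the second choice, the same argument gives the linear rate after a normalization.

**Theorem 2.** *Assume A1 - A3 and let $\kappa(p)=\Delta/\|p\|$. For every sequence generated by Algorithm 1 there is $c<1$ such that $\|f(x_{i+1})\|\le c\|f(x_i)\|$ for all $i$.*

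**Proof.** Put $r_i=\|f(x_i)\|$. By (2), $r_{i+1}<r_i$ whenever $r_i>0$. If no such $c$ exists, then all $r_i$ are positive and, along a subsequence,

$$r_{i+1}/r_i\to1,\qquad f(x_i)/r_i\to u\ne0,\qquad A(x_i)\to B.$$

As before, $B$ is invertible and $g_i/r_i\to g=B^Tu\ne0$. Dividing (2) by $r_i^2$ shows that $s_i\to0$, whereas $a_i\ge\min(1/\overline A^2,\ \Delta/(\overline A\,\overline F))$. So (3) applies for large $i$, and $\|\xi_i-x_i\|/r_i\to0$. Since $r_i\le\overline F$, assumptions A1 and A2 give $f(\xi_i)/r_i\to u$ and $A(\xi_i)\to B$. Dividing the first inequality in (3) by $r_i^2$ and passing to the limit yields $\|g\|^2\le\gamma\|g\|^2$, a contradiction. □

Both proofs use A2 only to conclude that $A(\xi_i)-A(x_i)\to0$. Both theorems therefore remain true if $A$ is merely uniformly continuous on $\mathcal D$.

## 3 Comparison with earlier proofs

We know of no proof written for this algorithm other than that of [7], but two standard arguments can be adapted to it.

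- **Argument DL** obtains a lower bound for the backtracked stepsize from the descent lemma. It then applies the Polyak-Łojasiewicz inequality [6], [8], which here reads $\|\nabla F\|^2\ge2\underline A^2F$.
- **Argument UC** applies the mean value theorem to the last rejected stepsize and uses uniform continuity of $\nabla F$ (compare [4]). It still has to keep the gradients and the initial stepsizes away from zero.

The table lists what each argument must establish, beyond Lemma 1 and the decrease (2), to reach Theorem 1.

| Ingredient | [7] | DL | UC | Section 2 |
|---|---|---|---|---|
| Lipschitz or uniform continuity estimate for $\nabla F$ | yes | yes | yes | no |
| Explicit lower bound for a backtracked stepsize | yes | yes | no | no |
| Explicit lower bound for the initial stepsize | needed, but omitted | yes | yes | no |
| Polyak-Łojasiewicz inequality | yes | yes | yes | no |
| Limit of the pairs $(f(x_i),A(x_i))$ | no | no | no | yes |

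Table 1 – ingredients of the proofs

In Section 2, one use of the Bolzano-Weierstrass theorem replaces the first four rows. Once the limit $(u,B)$ is fixed, it is enough that $B^Tu\ne0$ and that products of convergent sequences converge. No constant is computed, and the form of $\kappa$ plays no role in Theorem 1. The price is that Theorem 2 gives no explicit value of $c$.

The rejected-step inequality (3) is classical [2], [4]. Taking limits of bounded auxiliary quantities is also a familiar device; see, for example, [3, Section 3]. The contribution of this note is to take the limit of the residual and the Jacobian matrix, which lets the limit point argument prove the theorem of [7] with no bound on the iterates.

## References

[1] Armijo, L., *Minimization of functions having Lipschitz continuous first partial derivatives,* Pacific J. Math., Vol. 16, pp. 1-3, 1966.

[2] Bertsekas, D.P., *Nonlinear Programming,* 2nd ed., Athena Scientific, Belmont, Massachusetts, 1999.

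[3] Birgin, E.G., Martínez, J.M., *Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations,* arXiv:2012.13251, 2020.

[4] Burke, J.V., *Backtracking line search,* lecture notes for Math 516, University of Washington.

[5] Deng, N., Spedicato, E., Zhu, M., *A local convergence theorem for nonlinear ABS algorithms,* Comp. Appl. Math., Vol. 13, No. 1, pp. 49-59, 1994.

[6] Karimi, H., Nutini, J., Schmidt, M., *Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition,* arXiv:1608.04636, 2016.

[7] Lukšan, L., Spedicato, E., *A globally convergent nonlinear ABS algorithm,* preprint.

[8] Polyak, B.T., *Gradient methods for minimizing functionals,* Zh. Vychisl. Mat. Mat. Fiz., Vol. 3, pp. 643-653, 1963.
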